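# A PRIOR WHOSE BAYES ESTIMATORS ARE MINIMAX UNDER EVERY SPHERICALLY SYMMETRIC, NON-DECREASING LOSS

Claude

*Autonomous unpublished manuscript*

## Summary

The mean $\theta$ of $X\sim N(\theta,I_n)$, $n\ge3$, is to be estimated under a loss $W(\|\theta-a\|)$. It is known that no single estimator improves on $X$ for all non-decreasing $W$. We show that a single prior does: whatever $W$ may be, the corresponding Bayes estimator has strictly smaller risk than $X$ at every $\theta$. For convex $W$ a pure power $\|\theta\|^{-\alpha}$ serves. Stein's harmonic prior does not have this property, even among convex losses, and neither does any proper prior.

*Key words and phrases:* Bayes estimation, spherically symmetric loss, Stein phenomenon, universal domination, confidence sets.

## 1. Introduction

In Umbach [15] the Bayes estimators for the loss $W(\|\theta-a\|)$, with $W$ convex, are characterized by a first order condition. It is deduced there that an elliptically symmetric posterior gives the same estimate for every $W$. Thus, if $X\sim N(\theta,I_n)$, the uniform prior leads to the minimax estimator $X$ under all these losses. For $n\ge3$, however, $X$ is inadmissible under squared error (Stein [12]). We ask whether a prior can be chosen, without knowledge of $W$, whose Bayes estimator always does better than $X$.

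Let $\mathcal W$ be the class of non-decreasing $W:[0,\infty)\to[0,\infty)$, not constant on $(0,\infty)$, such that
$$\int_0^\infty W(r)e^{cr-r^2/2}\,dr<\infty\qquad\text{for every }c .$$
This says only that $\mathrm E\,W(\|X-a\|)<\infty$ for all $a$. Write $R(\theta,\delta)=\mathrm E_\theta W(\|\delta(X)-\theta\|)$. Priors may be improper, and a Bayes estimate is a minimizer of the posterior expected loss.

Our main result, Theorem 2, concerns the prior densities
$$\pi(\theta)=(\lambda^2+\|\theta\|^2)^{-\alpha/2}.\tag{1.1}$$
Let $0<\alpha\le(n-3)/10$ if $n\ge4$, and let $\alpha>0$ be below an absolute constant if $n=3$. If $\lambda^2\ge n+2\alpha^2$, the Bayes estimator $\delta_W$ satisfies
$$R(\theta,\delta_W)<R(\theta,X)\qquad\text{for all }\theta\in\mathcal R^n\text{ and all }W\in\mathcal W .$$
For convex $W$ this holds for every $\lambda\ge0$. No prior can do this for $n\le2$, where $X$ is admissible under squared error [12].

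Theorem 3 shows that the usual shrinkage priors fail. For the harmonic prior $\|\theta\|^{2-n}$, and for each proper prior, there is a convex $W$ under which the Bayes estimator is not minimax. The supremum of the exponents $\alpha$ that work in (1.1) is at least $(n-3)/10$ and is strictly less than $n-2$. We do not determine its exact value.

Improvement under all non-decreasing losses at once was studied in Hwang [9]. In Brown and Hwang [6] it is proved that no estimator improves on $X$ in this sense, in any dimension. There is no conflict with Theorem 2, since $\delta_W$ changes with $W$.

For a loss fixed in advance much is known. The inadmissibility of $X$ for $n\ge3$ is proved in great generality in Brown [4]. Explicit improvements, not derived from priors, are given in Berger [1] for polynomial losses and in Brandwein and Strawderman [3] for concave functions of squared error. Hwang and Casella [10] treat the zero-one loss, with a range of shrinkage constants that depends on the radius; see Casella and Hwang [7] for later work.

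The theory of Bayes minimax estimators in Strawderman [14], Stein [13] and Fourdrinier, Strawderman and Wells [8] is for squared error. It rests on a formula for the estimator and an unbiased estimate of its risk, and we have neither here. A related question for predictive densities, under a one-parameter family of divergences, is treated in Maruyama, Matsuda and Ohnishi [11]. We borrow from [10] the idea of computing coverage probabilities along rays, and our Lemma 2 is a counterpart of the superharmonicity condition of [13].

Section 2 derives properties of the Bayes estimator that do not depend on $W$. Section 3 proves the domination. The main point there is that the first order condition itself limits the harm done by shrinking an observation that falls far from $\theta$. Section 4 contains the negative results, and Section 5 an application to confidence sets. Two technical lemmas are in the appendix.

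## 2. The minimization problem

In Sections 2 and 3, $W\in\mathcal W$ and the prior is (1.1), with $0<\alpha\le(n-3)/10$ if $n\ge4$ and $0<\alpha\le1/20$ if $n=3$. We assume one of the following:

(A) $\lambda^2\ge n+2\alpha^2$;

(B) $W$ is convex and $\lambda\ge0$.

Put
$$N=n-2,\qquad \beta=\frac N{N-\alpha},\qquad j=1+3\alpha .$$
Then $\alpha\le N/10$ and $\beta\le10/9$.

Let $\varphi(r)=(2\pi)^{-n/2}e^{-r^2/2}$, let $\omega_n$ be the area of the unit sphere, and let $\sigma_r[h]$ be the average of $h(u)$ over $\|u\|=r$. Define
$$\mu(dr)=\omega_nr^{n-2}\varphi(r)\,dW(r)\quad(r>0),\qquad\langle h\rangle=\int\sigma_r[h]\,\mu(dr).$$
The measure $\mu$ is non-zero and has all exponential moments. A semicolon, as in $\langle h;A\rangle$, restricts the integrand to $A$.

Let $K(u)=\int_{r>\|u\|}\varphi(r)\,dW(r)$. This is bounded and decays faster than any exponential. The divergence theorem and integration by parts on the sphere give, respectively,
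$$\langle u_ih\rangle=\int K\,\partial_ih\,du,\tag{2.1}$$
$$\sigma_r[u_1h(u_1)]=\sigma_r[u_2^2h'(u_1)].\tag{2.2}$$

For $s>0$ and real $\gamma$, put $\tau=(\lambda^2+\|se_1+u\|^2)^{1/2}$ and $f=e^{\gamma u_1}\tau^{-\alpha}$. On $\|u\|=r$ we have $\tau^2=\lambda^2+s^2+r^2+2su_1$. Using (2.2), define
$$F_r(s,\gamma)=\sigma_r[u_1f]=\sigma_r\big[u_2^2(\gamma-\alpha s\tau^{-2})f\big],\qquad F(s,\gamma)=\int F_r(s,\gamma)\,\mu(dr).\tag{2.3}$$

We shall use the bounds
$$\sigma_r[\tau^{-\alpha}]\le\max(r,s)^{-\alpha},\qquad 0<-F_r(s,0)\le\frac{\alpha r^2s}{n}\max(r,s)^{-\alpha-2}.\tag{2.4}$$
It suffices to check the upper bounds for $\lambda=0$. The first holds because $\|z\|^{-\alpha}$ is superharmonic in $\mathcal R^n$ and the average is symmetric in $r$ and $s$. For the second, $\sigma_r[u_2^2h(u_1)]$ is $r^2/n$ times the average of $h(u_1)$ over the sphere of radius $r$ in $\mathcal R^{n+2}$, and $\|z\|^{-\alpha-2}$ is superharmonic in that space.

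**LEMMA 1.** *The function $F(s,\cdot)$ is strictly increasing. Its zero $g(s)$ is positive and continuously differentiable in $s$. Put $\xi(s)=s+g(s)$. A point $a\ne0$ is stationary for the posterior expected loss given $x$ if and only if $x=\xi(\|a\|)a/\|a\|$. The point $0$ is stationary if and only if $x=0$.*

PROOF. We have $\partial_\gamma F=\langle u_1^2f\rangle>0$, $F(s,0)<0$, and $F\to\infty$ as $\gamma\to\infty$. Let subscripts on $\pi$ denote partial derivatives at $se_1+u$. By (2.1),
$$F=\int Ke^{\gamma u_1}(\gamma\pi+\pi_1)\,du.\tag{2.5}$$
Since $\alpha+2<n$, the second derivatives of $\pi$ are locally integrable. So $F$, and hence $g$, is continuously differentiable.

The posterior expected loss is $U(a)=W(0+)+\int P(\|\theta-a\|>r\mid x)\,dW(r)$. We may differentiate under the integral, by (2.4), and $\nabla U(a)$ is a negative multiple of
$$\langle u\,e^{(x-a)^Tu}\pi(a+u)\rangle .$$
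This is the gradient at $z=x-a$ of the strictly convex function $z\mapsto\langle e^{z^Tu}\pi(a+u)\rangle$. So for given $a$ it vanishes for at most one $x$. By symmetry it vanishes at the stated $x$. ∎

In the rest of this section $\gamma=g(s)$, $b=g(s)/s$ and $S_i=\langle u_i^2f\rangle$. By (2.3),
$$bS_2=\alpha\langle u_2^2\tau^{-2}f\rangle,\qquad\text{so that }b\le\alpha/\lambda^2\text{ if }\lambda>0.\tag{2.6}$$

**LEMMA 2.** *The function $s^{\alpha+1}g(s)$ is non-decreasing, and $g(s)\le\alpha/s$.*

PROOF. On a given sphere $f=h(u_1)$ with $h$ log-convex, hence convex. So (2.2) gives
$$\sigma_r[(u_1^2-u_2^2)f]=\sigma_r[u_2^2u_1h'(u_1)]\ge0,\tag{2.7}$$
and $S_1\ge S_2$. Put $M=\int Kf\,du$. By (2.1), $S_2=M-\alpha\int Ku_2^2\tau^{-2}f\,du\le M$.

Since $\alpha+1\le n-1$,
$$\pi_{11}+\frac{\alpha+1}{n-1}\sum_{i\ge2}\pi_{ii}=\alpha(\alpha+2)\tau^{-\alpha-4}\Big[(s+u_1)^2+\frac{\alpha+1}{n-1}\sum_{i\ge2}u_i^2-\tau^2\Big]\le0 .$$
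By (2.1) and (2.6), $\int Ke^{gu_1}\pi_{ii}\,du=-bS_2$ for $i\ge2$. Differentiating (2.5) and using $F=0$, we obtain
$$\partial_sF=-g^2M+\int Ke^{gu_1}\pi_{11}\,du\le\big((\alpha+1)b-g^2\big)S_2 .$$
As $S_1g'=-\partial_sF$, this says
$$S_1g'\ge\big(g^2-(\alpha+1)b\big)S_2.\tag{2.8}$$
Hence $g'\ge(g/s)\min(0,\,sg-\alpha-1)$, which gives the first assertion.

It also shows that $z=sg$ satisfies $sz'\ge z\min(1,z-\alpha)$. If $z>\alpha$ somewhere, then $z\to\infty$, and so $g$ is eventually non-decreasing. But for each $\varepsilon>0$, (2.4) and dominated convergence give $s^\alpha F(s,\varepsilon)\to\langle u_1e^{\varepsilon u_1}\rangle>0$ as $s\to\infty$. Thus $g(s)\to0$, a contradiction. ∎

**LEMMA 3.** *We have $\xi(s)\le\beta s$, and $\xi(s)^{j+1}-s^{j+1}$ is non-decreasing.*

PROOF. Put $T=S_1/S_2\ge1$ and $\eta=T\xi'$. By (2.8),
$$\eta\ge T-(\alpha+1)b.\tag{2.9}$$
It suffices to show that
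$$b\le\frac\alpha{N-\alpha},\qquad\eta\ge\frac{\alpha+1}j.\tag{2.10}$$
Indeed, the first inequality is $\xi\le\beta s$. The second, with (2.9), gives $0<1/\xi'=T/\eta\le1+jb\le(1+b)^j$, and therefore $\xi^j\xi'\ge s^j$.

By (2.9), the second inequality of (2.10) holds whenever
$$b\le\frac{2\alpha}{(\alpha+1)(3\alpha+1)}.\tag{2.11}$$
Under (A), (2.6) gives $b\le\alpha/(n+2\alpha^2)$. This implies both (2.11) and the first inequality of (2.10).

Under (B), Lemma A.1 of the appendix proves (2.10) when $W'$ is smooth and positive and $W'$, $W''$ are bounded. A general $W'$ is an almost everywhere limit of non-decreasing functions of this kind, dominated by $1+W'(r+1)$. The corresponding functions $F$ converge pointwise, and therefore so do their zeros. Both assertions of the lemma pass to the limit. ∎

**THEOREM 1.** *The Bayes estimate $\delta_W(x)$ exists and is unique for each $x$. It is given by $\delta_W(0)=0$ and $\delta_W(x)=\xi^{-1}(\|x\|)\,x/\|x\|$.*

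PROOF. By Fatou's lemma, $\liminf_{\|a\|\to\infty}U(a)\ge\sup W>U(0)$. So $U$ attains its minimum. By Lemma 3, $\xi$ is an increasing bijection of $(0,\infty)$. By Lemma 1, the stated point is then the only stationary point. ∎

## 3. The risk of the Bayes estimator

Fix $\theta$ and let $t=\|\theta\|$. For $a=\theta+u\neq0$ write $s=\|a\|$ and $v=u^Ta/s$. Define
$$H(s,v)=\int_0^{g(s)}(1+\gamma/s)^{n-1}e^{-\gamma v-\gamma^2/2}\,d\gamma .$$

**LEMMA 4.** $R(\theta,X)-R(\theta,\delta_W)=\langle vH(s,v)\rangle$.

PROOF. Consider the ball of radius $r$ about $\theta$, and the ray from the origin in the unit direction $e$. They meet in an interval, possibly empty. The preimage of this interval under $\delta_W$ is obtained by moving each positive endpoint $s$ to $\xi(s)$. An upper endpoint has $v>0$ and a lower one has $v<0$. Per unit solid angle, the probability gained or lost at an endpoint is
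$$\int_s^{\xi(s)}x^{n-1}\varphi(\|xe-\theta\|)\,dx=\varphi(r)s^{n-1}H(s,v).$$
Solid angle $de$ and area $dS$ on the sphere are related by
$$s^{n-1}de=|v|\,dS/r.\tag{3.1}$$
Hence
$$P_\theta(\|\delta_W(X)-\theta\|\le r)-P_\theta(\|X-\theta\|\le r)=\omega_nr^{n-2}\varphi(r)\,\sigma_r[vH].$$
Neither distance has atoms, so integration with respect to $dW(r)$ gives the difference of the risks. The integral converges absolutely, since $g$ and $g/s$ are bounded by Lemmas 2 and 3. ∎

If $\theta=0$, then $v>0$ and the difference is positive. From now on $t>0$.

Only points with $v=-q<0$ contribute negatively. The ray through such a point meets the same sphere again at distance $s^*=s+2q$ from the origin, and there $v=q$. Note that $s+q=\theta^Ta/s\le t$.

Call $s$ *exceptional* if $g(s)>N/t$. Put $\tilde H(s,q)=H(s,0)$ if $s$ is exceptional, and $\tilde H(s,q)=H(s,-q)$ otherwise. Let $\kappa=1$ if $n\ge4$ and $\kappa=1/2$ if $n=3$.

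**LEMMA 5.** *If $s,q>0$ and $s+q\le t$, then*
$$s^{n-1}\tilde H(s,q)\le\Big(1-\kappa\beta^{-j-1}\frac q{s^*}\Big)(s^*)^{n-1}H(s^*,q).$$

PROOF. Write $s^{n-1}\tilde H(s,q)$ as an integral over $x=s+\gamma\in(s,\xi(s))$. Write $(s^*)^{n-1}H(s^*,q)$ in the same way as an integral over $x^*=s^*+\gamma^*$. Match $x$ with the $x^*$ for which
$$(x^*)^{j+1}-(s^*)^{j+1}=x^{j+1}-s^{j+1}.$$
By Lemma 3, $x^*\in(s^*,\xi(s^*))$. Also $(x^*)^jdx^*=x^jdx$.

Put $\Delta=x^*-x$ and $L=\log(x^*/x)$. Along a curve on which $x^{j+1}-s^{j+1}$ is a positive constant, $x/s$ decreases and $dx/ds=(s/x)^j$. Therefore
$$2q\beta^{-j}\le\Delta\le2q .$$

We compare the two integrands with respect to $x^jdx$. If $s$ is not exceptional, the logarithm of the ratio of the starred integrand to the other is
$$(n-1-j)L-(\gamma^*+\gamma)q-\tfrac12\big((\gamma^*)^2-\gamma^2\big)=(n-1-j)L-\tfrac12\gamma^*\Delta-\tfrac12\gamma\Delta .$$
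Since $\Delta\le x^*L$, Lemmas 2 and 3 give $\gamma^*\Delta\le\alpha\beta L$. Since $\Delta\le\frac12(x+x^*)L\le\beta tL$ and $\gamma\le N/t$, we have $\gamma\Delta\le N\beta L$. If $s$ is exceptional, the logarithm has the further term $\gamma q\ge\frac12\gamma\Delta$, and no bound on $\gamma\Delta$ is needed.

In both cases the logarithm is at least $L$ times
$$n-1-j-\tfrac12\beta(N+\alpha)=\tfrac12N-(3+\beta)\alpha\ge\tfrac12N-5\alpha\ge\tfrac12\kappa .$$
Finally, $e^{-\kappa L/2}=(1-\Delta/x^*)^{\kappa/2}\le1-\kappa\Delta/(2x^*)\le1-\kappa\beta^{-j-1}q/s^*$. ∎

On the half-space $u^T\theta\ge0$ we have $0<v<s$. So Lemmas 4 and 5, with (3.1), give
$$R(\theta,X)-R(\theta,\delta_W)\ge\kappa\beta^{-j-1}\langle v^2H/s;\ u^T\theta\ge0\rangle-Q,$$
where
$$Q=\big\langle q\,[H(s,-q)-H(s,0)];\ v=-q<0,\ s\text{ exceptional}\big\rangle .$$

On the same half-space $t\le s\le t+r$. Also $v\ge u^T\theta/t$, by the convexity of $z\mapsto\|\theta+zu\|$. Thus $\sigma_r[v^2;\,u^T\theta\ge0]\ge r^2/(2n)$. For $0\le\gamma\le g(s)$ we have $\gamma v\le\gamma s\le\alpha$ and
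$$(1+\gamma/s)^{n-1}\ge e^{(n-1)\gamma/(\beta s)}\ge e^{\gamma^2/2}.$$
Hence $H\ge e^{-\alpha}g(s)\ge e^{-\alpha}g(t)(t/s)^{\alpha+1}$, by Lemma 2. Put $B=\int r^2(t+r)^{-\alpha-2}\mu(dr)$. We have shown that
$$R(\theta,X)-R(\theta,\delta_W)\ge\Gamma-Q,\qquad\Gamma=\frac{\kappa e^{-\alpha}}{2n\beta^{j+1}}\,t^{\alpha+1}g(t)B>0.\tag{3.2}$$

It remains to bound $Q$. Let $y_0=\alpha/N$, so that $\beta=1/(1-y_0)$. By Lemma 2, every exceptional $s$ is less than $y_0t$. For $\lambda>0$, Lemma 2 and (2.6) give $g\le\min(\alpha/s,\alpha s/\lambda^2)\le\alpha/\lambda$. So if any exceptional $s$ exists, then also $\lambda<y_0t$.

Let $Q_y$ be the part of $Q$ coming from $yt/2<s\le yt$. Then $Q$ is the sum of the $Q_y$ over $y=2^{-i}y_0$, $i\ge0$.

**LEMMA 6.** *For $0<y\le y_0$,*
$$\frac{Q_y}\Gamma\le\frac{2(n+1)}\kappa\,\beta^{n+5\alpha+5}(2e)^\alpha\,\frac{\alpha\,y^{N-\alpha}}{t\,g(t)}.$$

PROOF. We may suppose $\lambda<y_0t$. Let $G=g(s_0)$ be the maximum of $g$ on $[yt/2,yt]$, and put $\Psi(z)=e^z-1-z$. The integrand of $Q_y$ is at most $\beta^{n-1}\Psi(Gq)$. Since $t^2=r^2+s^2+2sq$, only spheres with $t/\beta\le r<t$ contribute.

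Fix such a sphere. On its part where $v<0$, let $\psi$ be the angle between $u$ and $-\theta$, and let $\chi\in[0,\pi/2)$ be the angle between $-u$ and $a$. Then $q=r\cos\chi$. The triangle with vertices $0$, $a$, $\theta$ gives
$$t\sin\psi=s\sin\chi,\qquad t\sin(\chi-\psi)=r\sin\chi,\qquad t\cos(\chi-\psi)=s+q .$$
Differentiating the second relation yields $d\psi=s\,d\chi/(s+q)$. Therefore, for $s\le yt$,
$$\sin^N\psi\,d\psi=\Big(\frac st\Big)^N\frac s{s+q}\sin^N\chi\,d\chi\le\frac{y^{N+1}t}q\sin^N\chi\,d\chi .$$
It follows that
$$\sigma_r[\Psi(Gq);\ v<0,\ s\le yt]\le y^{N+1}t\,\sigma_r[\Psi(Gu_1)/u_1;\ u_1>0].$$

For $i\ge2$,
$$\sigma_r[u_1^{i-1};\,u_1>0]=\frac{n+i-1}{ir^2}\,\sigma_r[u_1^{i+1};\,u_1>0]\le\frac{n+1}{2r^2}\,\sigma_r[u_1^{i+1};\,u_1>0].$$
Expand $\Psi$ in its power series, and note that $u_1(e^{Gu_1}-1)\ge0$ everywhere. This gives
$$Q_y\le\frac{(n+1)\beta^{n+1}y^{N+1}}{2t}\,\big\langle u_1(e^{Gu_1}-1);\ \|u\|<t\big\rangle.\tag{3.3}$$

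The last factor is controlled by the first order condition $F(s_0,G)=0$. With $\tau$ formed from $s_0$, that condition reads
$$\big\langle u_1(e^{Gu_1}-1)\tau^{-\alpha}\big\rangle=-F(s_0,0).$$
For $\|u\|<t$ we have $\tau^2\le t^2\big(y_0^2+(1+y_0)^2\big)\le\beta^2t^2$. Also $\max(r,s_0)/s_0\ge(t+r)/(t+s_0)\ge(t+r)/(\beta t)$. So, by (2.4), the last factor in (3.3) is at most
$$(\beta t)^\alpha\cdot\frac\alpha n\,(yt/2)^{-\alpha-1}(\beta t)^{\alpha+2}B .$$
Thus $Q_y\le\frac{n+1}n\beta^{n+2\alpha+3}\alpha2^\alpha y^{N-\alpha}t^\alpha B$. Dividing by $\Gamma$ proves the lemma. ∎

**THEOREM 2.** *There is an absolute constant $\alpha_0>0$ for which the following holds. Let $0<\alpha\le(n-3)/10$ if $n\ge4$, and $0<\alpha\le\alpha_0$ if $n=3$. Let $\delta_W$ be the Bayes estimator for the prior (1.1) and the loss $W(\|\theta-a\|)$. If $\lambda^2\ge n+2\alpha^2$, then*
$$R(\theta,\delta_W)<R(\theta,X)\qquad\text{for every }\theta\in\mathcal R^n\text{ and every }W\in\mathcal W .$$
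*For convex $W\in\mathcal W$ the same holds for every $\lambda\ge0$.*

PROOF. The case $\theta=0$ was settled after Lemma 4. For $\theta\ne0$ it suffices, by (3.2), to show $Q\le\frac34\Gamma$. If $Q_y\ne0$, there is an exceptional $s\in(yt/2,yt]$.

Let $n\ge4$. Lemma 2 then gives $tg(t)\ge N(y/2)^{\alpha+1}$. Put $d=n-3$, so that $\alpha\le d/10$ and $N-1-2\alpha\ge0.8d$. By Lemma 6,
$$Q_y/\Gamma\le4(d+4)\beta^{1.5d+8}(4e)^{0.1d}\,y_0\,y^{0.8d}.$$
Since $4/(1-2^{-0.8})<9.4$, summation gives
$$Q/\Gamma\le9.4\,(d+4)\,(1-y_0)^{-1.5d-8}(4e)^{0.1d}\,y_0^{1+0.8d}.$$
If $d=1$, then $y_0\le1/20$ and this is less than $0.45$. If $d\ge2$, then $y_0\le1/10$ and it is at most $2.2(d+4)(0.236)^d<3/4$.

Let $n=3$. If $Q_y\ne0$, Lemma A.2 of the appendix gives $tg(t)\ge c\alpha/\log^2(2/y)$. By Lemma 6, $Q_y/\Gamma\le Cy^{0.95}\log^2(2/y)$, with $C$ absolute. The sum of these bounds over $y=2^{-i}\alpha$ tends to $0$ with $\alpha$. So it is below $3/4$ for all $\alpha\le\alpha_0$, if $\alpha_0\le1/20$ is small enough. ∎

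## 4. Priors that fail

A function $p$ is *regularly varying with index $-\alpha$* if it is measurable, eventually positive, and $p(\ell y)/p(\ell)\to y^{-\alpha}$ as $\ell\to\infty$, for each $y>0$. The convergence is then uniform on compact sets. Moreover, for each $y_1>0$ and $\varepsilon>0$, the ratio is at most $Cy^{-\alpha+\varepsilon}$ for all $y\ge y_1$ and all large $\ell$ (Bingham, Goldie and Teugels [2], Theorems 1.5.2 and 1.5.6).

In this section $\alpha>0$ is unrestricted, and $\tau$ and $F_r$ are formed with $\lambda=0$. We write $s=\|a\|$ and $v=(a-e_1)^Ta/s$.

By a *kernel* we mean a continuous $k\ge0$, not identically zero, with compact support in $(0,\infty)$. For $s>0$ outside that support,
$$\Phi_k(s,\gamma)=\int k(\|u\|)\,u_1e^{\gamma u_1}\|se_1+u\|^{-\alpha}\,du$$
increases strictly in $\gamma$ from $-\infty$ to $\infty$. Let $g_k(s)$ be its zero.

**LEMMA 7.** *Suppose that some kernel satisfies*
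$$\int_{s\notin\operatorname{supp}k}k(\|a-e_1\|)\,e^{-g_k(s)v}\,da>\int k(\|u\|)\,du.\tag{4.1}$$
*Let the prior have a locally integrable density $p(\|\theta\|)$, with $p$ regularly varying with index $-\alpha$. Then there is a convex, continuously differentiable $W\in\mathcal W$ whose Bayes estimator has larger risk than $X$ at some $\theta$.*

PROOF. For $\ell\ge1$ define $W_\ell$ by $W_\ell(0)=0$ and
$$W_\ell'(r)=\max_{\rho\le r}\rho\,k(\rho/\ell)e^{\rho^2/2}.$$
This derivative is continuous, non-decreasing and bounded. Put
$$k_\ell(r)=\frac{W_\ell'(\ell r)}{\ell r}e^{-\ell^2r^2/2}=\max_{\rho\le r}\frac\rho r\,k(\rho)e^{-\ell^2(r^2-\rho^2)/2}.$$
Then $k_\ell\to k$ locally uniformly on $(0,\infty)$, and $k_\ell(r)\le C\exp\{-\frac12\ell^2\operatorname{dist}(r,\operatorname{supp}k)^2\}$. Moreover,
$$W_\ell(\ell r)e^{-\ell^2r^2/2}=\int_0^r\ell^2\rho\,k_\ell(\rho)e^{-\ell^2(r^2-\rho^2)/2}\,d\rho\ \longrightarrow\ k(r)\tag{4.2}$$
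locally uniformly on $(0,\infty)$. The left side is bounded and has Gaussian decay in $r$, uniformly in $\ell$. So $(2\pi)^{n/2}\ell^{-n}R(\theta,X)$ tends to the right side of (4.1).

The posterior density is positive far from the origin, and $W_\ell$ is eventually strictly increasing. So the posterior expected loss is strictly convex. The Bayes estimate $\delta_\ell(x)$ is therefore unique, and by symmetry it is a multiple of $x$. Write
$$\delta_\ell(\ell a)=\ell a-\ell^{-1}\gamma_\ell(s)\,a/s .$$

Fix $s\notin\operatorname{supp}k$ and a real $\gamma$. Given $x=\ell se_1$, the derivative of the posterior expected loss along $e_1$, at the point $(\ell s-\gamma/\ell)e_1$, is a negative multiple of
$$\int k_\ell(\|u\|)\,u_1e^{\gamma u_1}\,\frac{p\big(\ell\|(s-\gamma\ell^{-2})e_1+u\|\big)}{p(\ell)}\,du .$$
This tends to $\Phi_k(s,\gamma)$. Indeed, on a small ball about $-se_1$ we have $k_\ell\le Ce^{-c\ell^2}$, while the integral of the ratio grows at most polynomially in $\ell$. Outside that ball dominated convergence applies. By convexity it follows that $\gamma_\ell(s)\to g_k(s)$.

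Consequently $\frac12\big(\|\delta_\ell(\ell a)-\ell e_1\|^2-\|\ell a-\ell e_1\|^2\big)\to-g_k(s)v$. By (4.2) and Fatou's lemma, $\liminf(2\pi)^{n/2}\ell^{-n}R(\ell e_1,\delta_\ell)$ is at least the left side of (4.1). ∎

**LEMMA 8.** *If $n\ge3$ and $\alpha\ge n-2$, some kernel satisfies (4.1).*

PROOF. Constants in this proof depend only on $n$ and $\alpha$. We use parameters $\varepsilon_i>0$, $L_i\ge1$ and $s_i>0$, for $1\le i\le J$, with $s_iL_i\le1/4$. Put $r_i=1-s_i$.

Let $k_0$ be a kernel with $\int k_0(\|u\|)u_1^2\,du=1$. For small $\zeta>0$ take
$$k(r)=\zeta^{-n-2}k_0(r/\zeta)+\sum_i\varepsilon_ik_{i,\zeta}(r),$$
where $k_{i,\zeta}$ is a kernel supported within $\zeta$ of $r_i$, with $\int k_{i,\zeta}(\|u\|)\,du=1$. As $\zeta\to0$, $\Phi_k$ tends to
$$\Phi(s,\gamma)=s^{-\alpha}(\gamma-\alpha/s)+\sum_i\varepsilon_iF_{r_i}(s,\gamma).$$
The convergence holds together with first derivatives, locally uniformly for $s\notin\{0,r_1,\dots,r_J\}$. Since $\partial_\gamma\Phi\ge s^{-\alpha}$, the function $g_k$ converges in the same sense to the zero $g$ of $\Phi$, which is positive.

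By Taylor's formula at $a=e_1$, the first term of $k$ contributes in the limit $-g'(1)-(n-1)g(1)+\frac12g(1)^2$ to the difference of the two sides of (4.1). Let $A_i$ be the cap of the sphere $\|u\|=r_i$ on which the angle $\psi$ between $u=a-e_1$ and $-e_1$ is less than $s_i/\sqrt{L_i}$. On it $s^2=s_i^2+2r_i(1-\cos\psi)$, so $s_i\le s\le2s_i\le1/2$. Hence (4.1) holds for small $\zeta$ provided that
$$\sum_i\varepsilon_i\,\sigma_{r_i}[e^{-g(s)v};A_i]>\sum_i\varepsilon_i+g'(1)+(n-1)g(1).\tag{4.3}$$

*The right side of (4.3).* With $\tau=\|e_1+u\|$, suppose that
$$\Theta=\sum_i\varepsilon_i\,\sigma_{r_i}\big[\tau^{-\alpha}+\alpha(1+u_1)\tau^{-\alpha-2}\big]\le1.\tag{4.4}$$
Then $\sum\varepsilon_i\le2^\alpha$. For $\gamma\ge0$ we have $F_{r_i}(1,\gamma)\ge F_{r_i}(1,0)\ge-\sigma_{r_i}[\tau^{-\alpha}]$, so $g(1)\le\alpha+1$. Since $1+u_1>0$ on these spheres, $|\partial_s\Phi(1,g(1))|\le\alpha(\alpha+1)+e^{\alpha+1}$, and this also bounds $|g'(1)|$. So the right side of (4.3) is at most a constant $C_0$.

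*The left side of (4.3).* For $s_i\le s\le2s_i$ we have
$$s^{-\alpha}(L_i-\alpha/s)\le-\tfrac12(2s_i)^{-\alpha-1},\qquad F_{r_m}(s,L_i)\le2^\alpha\sigma_{r_m}[e^{L_iu_1}]\le Ce^{L_ir_m}L_i^{-(n-1)/2}.$$
So there is a constant $c_1>0$ such that the conditions
$$\sum_m\varepsilon_me^{-L_is_m}\le3\varepsilon_i,\qquad\varepsilon_ie^{L_i}L_i^{-(n-1)/2}=c_1s_i^{-\alpha-1}\tag{4.5}$$
imply $\Phi(s,L_i)<0$, and hence $g(s)>L_i$, for these $s$.

On $A_i$ we have $s^2+r_i^2<1$, so $v<0$. With $\chi$ as in Lemma 6, $\sin\chi=(\sin\psi)/s\le L_i^{-1/2}$. Thus $-v=r_i\cos\chi\ge1-2/L_i$. The normalized area of $A_i$ is at least $c(s_i/\sqrt{L_i})^{n-1}$. So, under (4.5), the $i$th term on the left of (4.3) is at least
$$c_2\,s_i^{\,n-2-\alpha}.$$

*Choice of the parameters.* If $\alpha>n-2$, take $J=1$ and $L_1=s_1^{-1/2}$, and define $\varepsilon_1$ by (4.5). As $s_1\to0$ we have $\Theta\le(1+\alpha)\varepsilon_1s_1^{-\alpha-1}\to0$, while $c_2s_1^{n-2-\alpha}\to\infty$. So (4.3) holds for small $s_1$.

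If $\alpha=n-2$, take $J>C_0/c_2$ and $\varepsilon_i=2^{-i}/(n-1)$. The function averaged in (4.4) is harmonic in $\|u\|<1$. So $\Theta=(n-1)\sum\varepsilon_i\le1$, whatever the radii. Define $s_i$ from $L_i$ by the equation in (4.5); then $s_iL_i\to0$ as $L_i\to\infty$. Choose $L_1,\dots,L_J$ in turn, so large that
$$s_iL_i\le\tfrac14,\qquad\sum_{m<i}\varepsilon_me^{-L_is_m}\le\varepsilon_i .$$
Since $\sum_{m\ge i}\varepsilon_m\le2\varepsilon_i$, (4.5) holds. The left side of (4.3) is then at least $c_2J>C_0$. ∎

**THEOREM 3.** *For each $n\ge3$ there is a number $\alpha_n<n-2$ with the following property. Suppose that the prior either*

(a) *is proper, or*

(b) *has a locally integrable density $p(\|\theta\|)$, with $p$ regularly varying with index $-\alpha$ and $\alpha>\alpha_n$.*

*Then there is a convex, continuously differentiable $W\in\mathcal W$ whose Bayes estimator has larger risk than $X$ at some $\theta$, and so is not minimax. In particular this is true of the harmonic prior.*

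PROOF. (b) For $\alpha\ge n-2$, combine Lemmas 7 and 8. For a fixed kernel, $g_k(s)$ is continuous in $\alpha$. By Fatou's lemma the left side of (4.1) is then lower semicontinuous in $\alpha$. So the kernel found for $\alpha=n-2$ serves for all nearby $\alpha$ as well.

(a) Let $\Pi$ be the prior. For $m\ge2$ take $W(r)=e^{cr^2/2}$ with $c=1-1/m$. Given an estimator $\delta$, put $h(x)=c\sqrt m\,\big(\delta(\sqrt m\,x)-\sqrt m\,x\big)$. With $Z\sim N(0,I_n)$, a change of variables gives
$$D(\theta):=\frac{R(\sqrt m\,\theta,\delta)}{R(\sqrt m\,\theta,X)}=\mathrm E\exp\Big\{h(\theta+Z)^TZ+\frac{\|h(\theta+Z)\|^2}{2(m-1)}\Big\}.$$

Suppose $D\le1$ everywhere. Integration over $\|\theta\|\le2$ bounds $\int_{\|x\|\le1}\int_{\|z\|\le1}e^{h(x)^Tz}\,dz\,dx$, and hence $\int_{\|x\|\le1}e^{\|h(x)\|/2}\,dx$, by a constant depending only on $n$. So $\|h\|\le C$ on at least half of the unit ball. It follows that $D(\theta)\ge c_0$ for $\|\theta\|\le1$, with $c_0>0$ depending only on $n$. For large $m$, every such estimator therefore has
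$$\int D(\theta/\sqrt m)\,\Pi(d\theta)\ge c_0/2 .$$

Now take the estimator with $h(x)=-Ax/\|x\|$, where $\mathrm E\,e^{-A\|Z\|}<c_0/2$. Its function $D$ is bounded uniformly in $m$ and $\theta$, and $D(\theta/\sqrt m)\to\mathrm E\,e^{-A\|Z\|}$ for each $\theta$. So for large $m$ its Bayes risk is smaller than that of every estimator with $D\le1$. None of those can be Bayes. ∎

**COROLLARY 1.** *Let $n\ge3$, and let the prior have a locally integrable density $p(\|\theta\|)$ with $p$ regularly varying. If its Bayes estimator is minimax for every convex $W\in\mathcal W$, then its posterior mean is inadmissible under squared error.*

PROOF. By Brown [5], the posterior mean is inadmissible if the marginal density $m(\|x\|)$ satisfies $\int_1^\infty r^{1-n}m(r)^{-1}\,dr<\infty$. By Theorem 3, the index $-\alpha$ of $p$ has $\alpha<n-2$. Since $m(r)\ge cp(r)$ for large $r$, the integral converges. ∎

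## 5. An application

Take $W(r)=1$ for $r>c$ and $W(r)=0$ otherwise. The Bayes estimate is then the center of the ball of radius $c$ with the greatest posterior probability. Theorems 1 and 2 give the following.

**COROLLARY 2.** *Let $\alpha$ be as in Theorem 2, let $\lambda^2\ge n+2\alpha^2$, and use the prior (1.1). For every $c>0$, the ball of radius $c$ with the greatest posterior probability is unique. Its coverage probability exceeds $P(\chi^2_n\le c^2)$ at every $\theta$.*

Thus one prior improves on the usual confidence ball at all confidence levels.

Nor need the prior depend on the sample size. If $X\sim N(\theta,\sigma^2I_n)$, rescaling replaces $\lambda$ by $\lambda/\sigma$ and $W(r)$ by $W(\sigma r)$. So Theorem 2 and Corollary 2 hold, with the same prior, for the mean of any number of independent $N(\theta,I_n)$ observations, the comparison being with the sample mean and the ball centered at it.

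## Appendix

Here we prove the two lemmas postponed from Sections 2 and 3, with the notation and assumptions of those sections.

**LEMMA A.1.** *If $W$ is convex, $W'$ is smooth and positive, and $W'$ and $W''$ are bounded, then (2.10) holds.*

PROOF. Write $r=\|u\|$, $\rho^2=r^2-u_1^2$, $k=W'(r)\varphi(r)/r$ and $w=W''(r)/W'(r)\ge0$. Then $\langle h\rangle=\int kh\,du$. Let $\mathrm E$ denote expectation under the density proportional to $kf$. For $z=(0,u_2,\dots,u_n)^T$,
$$z^T\nabla\log(kf)=\rho^2\big(w/r-1-r^{-2}-\alpha\tau^{-2}\big).$$
Since $\rho\le r$ and $\rho\le\tau$, the identity $\int\operatorname{div}(zkf)\,du=0$ gives $\mathrm E\rho^2\ge N-\alpha$. By (2.6), $b\,\mathrm E\rho^2=\alpha\,\mathrm E[\rho^2\tau^{-2}]\le\alpha$. This proves the first inequality of (2.10).

If $\alpha\le4$, then $3\alpha^2+6\alpha+1\le2\max(1,10\alpha)\le2N$. So (2.11) holds, and the proof is complete in this case.

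Let $\alpha>4$, so that $n>42$. Since $F=0$, we have $\partial_sF=\langle u_1\partial_1f\rangle=-\int\partial_1(ku_1)f\,du$. Substituting in $S_1\xi'=S_1-\partial_sF$ gives
$$\eta\,\mathrm Eu_2^2=\xi'\,\mathrm Eu_1^2=\mathrm E\big[\rho^2/r^2+wu_1^2/r\big].$$
Next use $\int\operatorname{div}(z\rho^2r^{-2}kf)\,du=0$, where $\operatorname{div}(z\rho^2r^{-2})\le(n+1)\rho^2/r^2$. Together with (2.7), this gives
$$\mathrm E[\rho^4/r^2]\le(n+1)\,\mathrm E[\rho^2/r^2]+\mathrm E[w\rho^2/r]\le(n+1)\,\eta\,\mathrm Eu_2^2 .$$
By the Cauchy–Schwarz inequality,
$$\mathrm E[\rho^4/r^2]\ge\frac{(\mathrm E\rho^2)^2}{\mathrm Er^2}=\frac{(n-1)^2}{n-1+T}\,\mathrm Eu_2^2 .$$
If $\eta\ge1$ there is nothing to prove. Otherwise (2.9) gives $T\le1+(\alpha+1)/9\le n-1$, and so
$$\eta\ge\frac{n-1}{2(n+1)}>\frac5{13}>\frac{\alpha+1}{3\alpha+1}.\qquad∎$$

**LEMMA A.2.** *Let $n=3$. There is an absolute constant $c>0$ such that, if $s$ is exceptional, then $tg(t)\ge c\alpha/\log^2(t/s)$.*

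PROOF. Dividing $r$, $s$, $\lambda$ by $t$ and multiplying $\gamma$ by $t$ multiplies every $F_r$ by the same positive constant. The argument below treats each sphere separately, so we may take $t=1$. Then $s<\alpha\le1/20$, $\lambda<\alpha$ and $F(s,1)<0$.

Let $\Lambda=C\log(1/s)\ge2$, with $C$ an absolute constant to be chosen, and let $\gamma=\alpha/\big(2(2+\Lambda)^2\big)$. We claim that
$$F_r(1,\gamma)\le\frac{s^{\alpha+1}}{20}F_r(s,1)\qquad\text{for all }r>0.\tag{A.1}$$
Integrating (A.1) gives $F(1,\gamma)<0$. Thus $g(1)>\gamma$, which proves the lemma.

Let $r\le\Lambda$. In $F_r(1,\gamma)$ we have $\tau\le2+r$, $\gamma\le\alpha/(2\tau^2)$ and $e^{\gamma u_1}\ge1/2$. So (2.3) gives
$$F_r(1,\gamma)\le-\tfrac1{12}\alpha r^2(2+r)^{-\alpha-2}.$$
On the other hand, $\max(r,s)/s\ge(2+r)/(2+s)$ and $(2+s)^{\alpha+2}<5$. So (2.4) gives
$$F_r(s,1)\ge F_r(s,0)\ge-\tfrac53\alpha r^2s^{-\alpha-1}(2+r)^{-\alpha-2}.$$
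These two bounds prove (A.1) for $r\le\Lambda$.

Let $r>\Lambda$. Then $r/2\le\tau\le2r$ on both sides of (A.1). By (2.3),
$$F_r(1,\gamma)\le r^{2-\alpha}e^{r/4},\qquad F_r(s,1)\ge c_1r^{2-\alpha}e^{r/2},$$
with $c_1>0$ absolute. So (A.1) holds once $e^{\Lambda/4}\ge20/(c_1s^2)$. Since $s<1/20$, this is so for a large enough absolute $C$. ∎
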